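# AMBIGUOUS GEODESIC SCORES: A DISTRIBUTION-FREE EXCEPTIONAL SET FOR FIRST GEODESIC PRINCIPAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a compact Lie group act isometrically on a complete finite-dimensional Riemannian manifold. Huckemann, Hotz and Munk (2010) showed that projection onto a given generalized geodesic of the quotient is unambiguous outside a null set. That set depends on the geodesic, so the result covers neither singular distributions nor geodesics fitted to the data being projected. We construct a single set of Hausdorff codimension at least one, depending on the action only, with the following property. For every distribution, and every first geodesic principal component with finite residual variance and bounded scores, the projection is almost surely unique off this set. The same holds for local least squares fits in any smooth finite-dimensional family, with a set depending on the family only. This contains the theorem of Lytchak and Huckemann on the cut locus of a Fréchet mean. For Kendall's shape spaces of planar and of odd-dimensional configurations, we determine the smallest exceptional set. It is empty in the plane. In odd dimension at least three, it consists of the shapes whose inertia matrix is singular or has a multiple eigenvalue. In particular, the bound on the codimension is sharp.

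*Key words and phrases:* Cut locus, focal points, geodesic scores, Lie group actions, orbit spaces, principal component analysis, Sard's theorem, shape analysis.

## 1. Introduction

In this paper we ask when an observation has exactly one nearest point on a geodesic that has been fitted by least squares. We first review what is known for fixed and for fitted sets, and then describe our results.

**Geodesic Scores.** Let $Q=M/G$ be the quotient of a complete Riemannian manifold by a compact Lie group of isometries. Huckemann, Hotz and Munk (2010), henceforth HHM, call the image in $Q$ of a horizontal geodesic a *generalized geodesic*. A *first geodesic principal component* (GPC) of a random variable $X$ is a generalized geodesic $\delta$ minimizing $\mathbb E\,d(X,\delta)^2$. The *score* of $X$ is its orthogonal projection, i.e., its nearest point on $\delta$. A point with several nearest points is called *focal*. By Theorems 2.6 and A.5(c) of HHM, the focal points of a given generalized geodesic, or generalized submanifold, form a null set.

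**Fixed Sets.** That theorem extends results of Hastie and Stuetzle (1989) and of Bhattacharya and Patrangenaru (2003). For a fixed closed set more is known: its focal points are covered by countably many Lipschitz hypersurfaces. See Erdős (1946), Zajíček (1979) and Hajłasz (2022) for Euclidean space, and Mantegazza and Mennucci (2003) for manifolds. In all of these results the exceptional set moves with the target. On the two-sphere, for instance, every point is focal for some great circle. They therefore do not show that the scores of a sample on its own first GPC are well defined.

**Fitted Sets.** For some least squares problems, optimality rules out focal points whatever the distribution. This is so for optimal quantizers (Graf and Luschgy (2000)), for length-constrained principal curves (Delattre and Fischer (2020)), and for average distance minimizers (O'Brien, Kobayashi and Kim (2025)), all in Euclidean space. On manifolds, Lytchak and Huckemann (2025), completing work of Le and Barden (2014), proved that the cut locus of a Fréchet mean has probability zero. These are the results closest to ours.

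In each of them the fitted object can be moved so as to break any tie. A geodesic is more rigid, since its displacements at conjugate points are coupled. In fact, we shall see that a first GPC can have focal points of positive probability.

**One Exceptional Set.** Our main result, Theorem 3.1, states that all ties which survive optimality lie in one set $E$ of codimension at least one. This set depends neither on the distribution nor on the fitted geodesic. We assume only that the residual variance is finite and that the scores lie in a bounded parameter range. Both hold automatically for Kendall's shape spaces, and for any finite sample whose scores exist.

The theorem also covers minimizing foci, and it holds for every smooth family of descriptors. A family with one member gives back the theorem of HHM. The family of all points of a manifold gives back the theorem of Lytchak and Huckemann.

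For three-dimensional shapes the outcome can be checked before anything is fitted. If the inertia matrix of a configuration has three distinct positive eigenvalues, then its score on a first GPC is unique in every sample containing it. For every other configuration there is a finitely supported distribution for which this fails.

In Section 2 we introduce smooth families and their cut sets. Section 3 contains the general results, which are proved in Appendix A. Section 4 treats Kendall's shape spaces, and Section 5 lists what remains open.

## 2. Smooth Families and Their Cut Sets

Throughout, $M$ is a connected complete Riemannian manifold of finite dimension $n$, and $G$ is a compact Lie group acting isometrically on it. We write $\pi:M\to Q=M/G$, $x\mapsto[x]$, for the projection, and $d$ for the distances on $M$ and on $Q$. Smooth means $C^\infty$. Auxiliary manifolds may have countably many components, of different finite dimensions.

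Call a subset of $Q^N$ *thin* if its preimage in $M^N$ has Hausdorff dimension at most $Nn-1$. Thin sets are null sets in the sense of HHM.

### 2.1. Families of descriptors

**Definition 2.1.** A *smooth family* is given by manifolds $\Theta$ and $T$ and a smooth map $\Phi:\Theta\times T\to M$. Its *members* are the sets $K_\theta:=\pi(\Phi(\theta,T))$. Its *dimension* $D$ is the supremum of the dimensions of the components of $\Theta$.

Points, circles on a sphere and splines with fixed knots are examples. A single generalized submanifold is a family with $D=0$, where $T$ is the disjoint union of the lifts of its strata.

We recall three facts from HHM (Theorem 2.1 and Appendix A). A geodesic that is horizontal at one point is horizontal everywhere. The space $Q$ is a countable union of manifolds, its orbit type strata, over each of which $\pi$ is a Riemannian submersion. A horizontal geodesic stays over one stratum, apart from isolated points. We denote the largest dimension of a stratum by $\dim Q$, and assume $\dim Q\ge1$.

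**Lemma 2.2.** *Up to shifts of time, the unit speed generalized geodesics form a smooth family with $T=\mathbb R$ and $D\le 2\dim Q-2$.*

**Proof.** Cover the strata by countably many charts over which $\pi$ has a smooth section. Let $\Theta$ be the disjoint union, over all charts and all coordinate hyperplanes at rational levels, of the unit vectors tangent to the stratum and based on the hyperplane. A stratum of dimension $j\geq1$ contributes components of dimension $2j-2$. Let $\Phi(\theta,\cdot)$ be the geodesic whose initial velocity is the horizontal lift of $\theta$ at the section. Every generalized geodesic runs in some chart for some time, and there it meets one of the hyperplanes. $\square$

### 2.2. Minimizing segments, foci and focal points

Given a smooth family, put $\Psi(\theta,a):=g\Phi(\theta,t)$ for $a=(g,t)\in G\times T$. Then

$$f(x,\theta):=d([x],K_\theta)^2=\inf_a d\big(x,\Psi(\theta,a)\big)^2 .$$

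Since $d^2$ is not smooth, we use once broken geodesics, as in Morse theory (Milnor (1969)). For $b=(a,z)\in\mathcal B:=G\times T\times M$ let

$$\rho(x,\theta,b):=2\,d(x,z)^2+2\,d\big(z,\Psi(\theta,a)\big)^2\ \ge\ f(x,\theta).\tag{2.1}$$

Equality holds precisely if $\Psi(\theta,a)$ realizes the distance from $[x]$ to $K_\theta$ and $z$ is the midpoint of a minimizing geodesic from that point to $x$. We then call $b$ a *minimizing segment* for $(x,\theta)$.

The function $\rho$ is smooth on the open set $U$ where $z$ is a cut point of neither $x$ nor $\Psi(\theta,a)$. All minimizing segments belong to $U$, and they satisfy $\partial_b\rho=0$. On $U$, identifying covectors with vectors,

$$\partial_x\rho=-4\log_xz,\qquad \partial_\theta\rho=-4\big\langle\log_{\Psi(\theta,a)}z,\ \partial_\theta\Psi\big\rangle .\tag{2.2}$$

**Definition 2.3.** A minimizing segment is *degenerate* if the Hessian $\partial_b^2\rho$ has a null vector $\xi=(\dot a,\dot z)$ with $\dot z\neq0$. The *cut set* $\mathcal C_\theta\subset Q$ consists of all $[x]$ that have a degenerate minimizing segment, or two minimizing segments with different midpoints.

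Following HHM, a *minimizing focus* of a submanifold $L$ is a point $\exp w$, where $w$ is a normal vector of length $d(\exp w,L)$ at which the normal exponential map is singular.

**Lemma 2.4.** *The set $\mathcal C_\theta$ contains all focal points of $K_\theta$. If $\Psi(\theta,\cdot)$ is a submersion onto a submanifold $L$, it also contains the images of all minimizing foci of $L$.*

**Proof.** The midpoint determines the foot point $\exp_x(2\log_xz)$, which gives the first assertion.

For a minimizing focus $x$ there is a curve $w_s$ in the normal bundle, with non-zero initial velocity, such that $x_s=\exp w_s$ has $x_0=x$ and $\dot x_0=0$. The Jacobi field $J(r)=\partial_s\exp(rw_s)|_{s=0}$ is non-trivial and $J(1)=0$. Hence $J(1/2)\ne0$, because the midpoint is not conjugate to $x$.

Choose $a_s$ smoothly such that $\Psi(\theta,a_s)$ is the base point of $w_s$, and let $b_s=(a_s,\exp(w_s/2))$. By the first variation formula, $\partial_b\rho(x_s,\theta,b_s)=0$ for small $s$. Differentiation shows that $\dot b_0$ is a null vector of the Hessian, with $\dot z=J(1/2)$. $\square$

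## 3. Scores on Fitted Descriptors

Let $X$ be a random variable on $Q$. We say that it has *bounded scores* on $K_\theta$ if there is a compact $T_0\subset T$ with

$$d(X,K_\theta)=d\big(X,\pi(\Phi(\theta,T_0))\big)\quad\text{a.s.}$$

This holds for every $X$ if $T$ is compact, or if $K_\theta$ is a recurrent (periodic) generalized geodesic. It also holds if $X$ takes finitely many values, each of which has a nearest point on $K_\theta$.

We call $\theta$ a *local fit* to $X$ if it is a local minimizer of $F(\theta):=\mathbb E\,d(X,K_\theta)^2$, if $F(\theta)<\infty$, and if $X$ has bounded scores on $K_\theta$.

**Theorem 3.1.** *For every smooth family there is a thin Borel set $E\subset Q$ such that, for every random variable $X$ on $Q$ and every local fit $\theta$ to $X$,*

$$\mathbb P\{X\in\mathcal C_\theta\setminus E\}=0 .$$

The proof has two parts. The first is the following consequence of optimality, which is used again in Section 4.

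**Proposition 3.2.** *Let $\theta$ be a local fit to $X$. Then, almost surely, every $x\in\pi^{-1}(X)$ has these properties:*

(a) *$\partial_\theta\rho$ takes the same value at all minimizing segments for $(x,\theta)$;*

(b) *at each of them, $\partial_\theta\partial_b\rho\,\xi=0$ for every null vector $\xi$ of $\partial_b^2\rho$.*

The second part shows that the points of $\mathcal C_\theta$ satisfying (a) and (b), for all $\theta$ together, are critical values of one smooth map. The same argument limits the number of ambiguous scores on descriptors that are not local fits.

**Theorem 3.3.** *For a smooth family of finite dimension $D$, and $N>D$, there is a thin subset of $Q^N$ such that every sample $(q_1,\dots,q_N)$ outside it has at most $D$ entries in $\mathcal C_\theta$, simultaneously for all $\theta\in\Theta$.*

Lemmas 2.2 and 2.4 translate these theorems into statements on geodesic PCA.

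**Corollary 3.4.** *There is a thin set $E\subset Q$, depending only on $M$ and the action, for which (a) and (b) hold.*

(a) *Let $\delta$ be a first GPC of $X$ with finite residual variance and bounded scores. Then, almost surely, $X\in E$ or $X$ has exactly one projection onto $\delta$.*

(b) *Let $\delta$ be a first GPC of a finite sample, all of whose points have a nearest point on $\delta$. Then every sample point outside $E$ has exactly one.*

*Moreover, outside a thin set of samples of any given size, no generalized geodesic has more than $2\dim Q-2$ sample points among its focal points. This includes the sample GPCs of all orders.*

**Remark 3.5.** For $D=0$ and $N=1$, Theorem 3.3 says that $\mathcal C_\theta$ is thin. This contains Theorems 2.6 and A.5(c) of HHM.

Now let $G$ be trivial, $\Theta=M$ and $K_\theta=\{\theta\}$. By Lemma 2.4, $\mathcal C_\theta$ contains the cut locus of $\theta$. Here $\partial_\theta\rho=-4\log_\theta z$ is an injective immersion in $z$, so the set $E$ defined in (A.2) is empty. This is Theorem 1.4 of Lytchak and Huckemann (2025).

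## 4. Application: Kendall's Shape Spaces

### 4.1. The smallest exceptional set

For $k>m\ge2$, let $S_m^k$ be the unit sphere of the real $m\times(k-1)$ matrices, with $\langle x,y\rangle=\operatorname{tr}(xy^T)$, and let $\Sigma_m^k=S_m^k/SO(m)$. The great circle spanned by linearly independent $x,v$ is horizontal if and only if $xv^T$ is symmetric (HHM, Section 5.1). Denote the set of such pairs $(x,v)$ by $\mathcal V$. Horizontal great circles are periodic and form a compact set. Thus first GPCs exist, and each is a local fit.

We call $pp^T$ the *inertia matrix* of a pre-shape $p$. The shape $[p]$ is *flat* if this matrix is singular, and *axial* if it is non-singular with a multiple eigenvalue. Let $E_m^k$ be the set of flat or axial shapes. In matrix formulas, scalars stand for multiples of the identity.

**Theorem 4.1.** *The following hold.*

(a) *Every random variable on $\Sigma_2^k$ has, almost surely, a unique projection onto each of its first GPCs.*

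(b) *Let $m\ge3$ be odd, and let $\delta$ be a first GPC of a random variable $X$ on $\Sigma_m^k$. Then, almost surely, $X\in E_m^k$ or $X$ has a unique projection onto $\delta$.*

(c) *Let $m\geq3$ be odd and $q\in E_m^k$. There is a distribution supported on six points, one of them $q$, such that $q$ is focal for each of its first GPCs.*

Flat pre-shapes have codimension $k-m$, and axial ones have codimension two. So the exceptional set has codimension two for odd $m$ and $k\ge m+2$. For $k=m+1$ it contains a hypersurface. By (c), the bound on the dimension of $E$ in Theorem 3.1 cannot be lowered, even for tetrahedral shapes.

### 4.2. Optimal pairs

In this subsection $G$ is $SO(m)$ or $O(m)$, and $\gamma$ is a horizontal lift of a first GPC of $X$ on $S_m^k/G$. An *optimal pair* for a pre-shape $p$ is a pair $(u,y)\in Gp\times\gamma$ that maximizes $\langle u,y\rangle$. We denote the maximum by $c$. Since $\gamma=-\gamma$, we have $c\ge0$.

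**Lemma 4.2.** *Almost surely, the pre-shapes $p$ of $X$ have the following property. For every smooth curve $(x_s,v_s)$ in $\mathcal V$ such that $(x_0,v_0)$ spans $\gamma$, the number*

$$\langle u-cy,\ \lambda\dot x_0+\mu\dot v_0\rangle,\qquad\text{where } y=\lambda x_0+\mu v_0,\tag{4.1}$$

*is the same for all optimal pairs $(u,y)$.*

**Proof.** A constant change of basis maps $\mathcal V$ to itself, so we may fix $(x_0,v_0)$. As (4.1) is linear in $(\dot x_0,\dot v_0)$, it suffices to treat finitely many curves whose velocities span those of all others.

Each curve defines a smooth family, with $T$ a circle and $\Phi(s,t)$ the normalization of $x_s\cos t+v_s\sin t$. For this family $s=0$ is a local fit. If $c=1$, then (4.1) vanishes. Otherwise let $r=\arccos c\in(0,\pi/2]$. By (2.2), at the minimizing segment belonging to $(u,y)$, the derivative $\partial_s\rho$ equals $-2r/\sin r$ times (4.1). Now apply Proposition 3.2(a). $\square$

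Let $p$ have this property. Suppose that $(u_1,y_1)$ and $(u_2,y_2)$ are optimal pairs, that $y_1,y_2$ are linearly independent, and that $\operatorname{rank}y_1\ge m-1$.

For a skew matrix $A$, the differential of $(x,v)\mapsto\langle A,xv^T\rangle$ at $(y_1,y_2)$ is $\langle Ay_2,\dot x\rangle-\langle Ay_1,\dot v\rangle$. By the rank condition it is non-zero for $A\ne0$. Thus $\mathcal V$ is a manifold near $(y_1,y_2)$, and these differentials are exactly the linear forms vanishing on its tangent space. By Lemma 4.2, the form $\langle u_1-cy_1,\dot x\rangle-\langle u_2-cy_2,\dot v\rangle$ vanishes there. Hence, for some skew $A$,

$$u_1=cy_1+Ay_2,\qquad u_2=cy_2+Ay_1 .\tag{4.2}$$

Conversely, (4.2) implies that (4.1) takes the same value at the two pairs.

### 4.3. Uniqueness of scores

**Proof of Theorem 4.1(a).** Identify the matrices with vectors in $\mathbb C^{k-1}$. Then $A$ is multiplication by $i\alpha$ for some real $\alpha$, and horizontality means that the Hermitian product of $y_1$ and $y_2$ is real. So if $y_1,y_2$ are independent over $\mathbb R$, they are independent over $\mathbb C$. As $u_2$ is a complex multiple of $u_1$, (4.2) gives $c^2+\alpha^2=0$. Then $u_1=0$, which is absurd. Hence $y_2=\pm y_1$, and both have the same shape. $\square$

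**Proof of Theorem 4.1(b).** For odd $m$ we have $O(m)=\pm SO(m)$. Since great circles are invariant under $y\mapsto-y$, the distance to a generalized geodesic is the same for both groups. We may therefore apply Lemma 4.2 with $G=O(m)$. Fix $p$ with the property stated there and with $[p]\notin E_m^k$. If $c=1$, then $[p]$ is its own and only projection, so assume $c<1$.

*Step 1: For every optimal pair, $P:=uy^T$ is positive definite.* The function $h\mapsto\operatorname{tr}(hP)$ on $O(m)$ is maximal at the identity, so $P$ is symmetric and positive semi-definite. Suppose that the orthogonal projector $\Pi$ onto $\ker P$ is non-zero. Let $y'$ be a unit tangent vector of $\gamma$ at $y$.

If $h\in O(m)$ fixes the range of $P$ pointwise, then $(hu,y)$ is optimal too, and so $\langle hu,y'\rangle=0$. Such an $h$ acts on $\ker P$ as an arbitrary orthogonal map. These maps are closed under change of sign and span all endomorphisms of $\ker P$. It follows that $\Pi uy'^T\Pi=0$.

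Take a unit vector $e\in\ker P$ and put $\zeta:=u^Te$. This is non-zero, since $u$ has rank $m$. We have $\Pi y'\zeta=0$, so $y'\zeta$ lies in the range of $P=yu^T$. Hence $y'\zeta=y\zeta'$ for some $\zeta'$. The product

$$(y+se\zeta^T)(y'+se\zeta'^T)^T=yy'^T+s\big(e(y'\zeta)^T+(y\zeta')e^T\big)+s^2(\zeta^T\zeta')\,ee^T$$

is then symmetric, so the two factors define a curve in $\mathcal V$. Note that $\langle y,e\zeta^T\rangle=e^TPe=0$. Along this curve, (4.1) therefore equals $\|\zeta\|^2$ for the pair $(u,y)$, and $-\|\zeta\|^2$ for the optimal pair $((1-2ee^T)u,y)$. This contradicts Lemma 4.2.

*Step 2: Any two optimal pairs have $y_2=\pm y_1$.* Suppose not. By Step 1, $c>0$ and both $y_i$ have rank $m$, so (4.2) holds. Write $u_2=gu_1$ with $g\in O(m)$, and put

$$S:=y_1y_2^T,\qquad P_i:=u_iy_i^T,\qquad R:=c^2-A^2,\qquad B:=RS .$$

Both $S$ and $P_1=cy_1y_1^T+AS$ are symmetric, whence $AS=-SA$. So the positive definite matrix $R$ commutes with $S$, and $B$ is symmetric with $AB=-BA$. Solving (4.2) gives

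$$Ry_1=cu_1-Au_2,\qquad Ry_2=cu_2-Au_1 .\tag{4.3}$$

Therefore $B=(cg-A)P_1=(cg^T-A)P_2$. Since $Ry_2=(cg-A)u_1$ has rank $m$, the matrices $cg-A$ and $B$ are invertible. With $W_i:=P_i^{-1}$, and after transposing the second equation,

$$cg-A=BW_1,\qquad cg+A=W_2B .\tag{4.4}$$

Thus $2A=W_2B-BW_1$. This matrix is skew, which means that $\Omega:=W_2-W_1$ anticommutes with $B$. Consequently

$$0=2(AB+BA)=W_2B^2+B\Omega B-B^2W_1=W_1B^2-B^2W_1 .$$

So $W_1$ and $\Omega$, and with them $W_2$, commute with $B^2$ and with its positive square root $|B|$.

Let $\sigma:=B|B|^{-1}$. This is a symmetric orthogonal matrix, and it anticommutes with $A$. Adding the equations (4.4) and multiplying by $\sigma$ gives

$$2c\,g\sigma=\sigma\,|B|W_1\,\sigma+W_2|B| .$$

The right side is symmetric and positive definite. An orthogonal matrix with these properties is the identity, so $g=\sigma$.

Let $Z:=u_1u_1^T$. Now (4.4) gives $(c+A\sigma)P_1=|B|$, and (4.3) gives $RP_1=(c-A\sigma)Z$. Multiply the latter by $c+A\sigma$, which commutes with $R$, and use $(A\sigma)^2=-A^2$. This yields

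$$(c^2+A^2)\,Z=R\,|B| .$$

The right side is invertible, hence so is $c^2+A^2$. As $A$ commutes with $c^2+A^2$, $R$ and $|B|$, it commutes with $Z$.

But $Z$ is conjugate to $pp^T$ and so has simple eigenvalues. In an orthonormal eigenbasis of $Z$, the skew matrix $A$ is thus diagonal, i.e., $A=0$. Then $u_1=cy_1$ and $c=1$, a contradiction.

*Step 3: Conclusion.* Projections in $\Sigma_m^k$ come from optimal pairs $(g_ip,y_i)$ with $g_i\in SO(m)$. If $y_2=-y_1$, then $h=-g_2g_1^{-1}$ satisfies $\operatorname{tr}(hP_1)=\operatorname{tr}P_1$. By Step 1 this forces $h=1$, whereas $\det h=-1$. Hence $y_2=y_1$. $\square$

### 4.4. Flat and axial shapes can be focal

Let $m\ge3$ be odd. If $y$ has rank $m$, then $[-y]\ne[y]$. The Gram matrix $y^Ty$ determines the set $\{[y],[-y]\}$, and along a great circle it has the form $\Gamma_0+\Gamma_1\cos2t+\Gamma_2\sin2t$.

Call a horizontal great circle $\gamma$ *elliptic* if $\Gamma_1$ and $\Gamma_2$ are linearly independent. Equivalently, the points of $\gamma$ are determined up to sign by their Gram matrices. The image $\delta$ of an elliptic $\gamma$ has two properties.

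(i) It passes through each of its shapes of rank $m$ once per period.

(ii) A generalized geodesic containing five shapes of $\delta$ with different Gram matrices has the same point set as $\delta$.

For (ii), note that the two Gram curves are ellipses with five common points, so they coincide.

**Proof of Theorem 4.1(c) for flat $q=[p]$.** After an isometry we may assume $p=(\operatorname{diag}(p_1,\dots,p_m)\,|\,0)$. Matrices of this form are identified with $\mathbb R^m$, and every plane in $\mathbb R^m$ gives a horizontal great circle $\gamma$.

For $y$ of this form, $\max_{g\in O(m)}\langle gp,y\rangle=\sum_j|p_jy_j|$. Every maximizer on $\gamma$ is therefore the normalized projection onto the plane of one of the vectors $(\pm p_1,\dots,\pm p_m)$. For a generic plane, $\gamma$ is elliptic and none of these projections has a zero coordinate. Then all nearest points of $q$ on $\delta=\pi(\gamma)$ have rank $m$.

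Give weight $1$ to five shapes of rank $m$ on $\delta$ with different Gram matrices, give weight $\varepsilon$ to $q$, and normalize. The minimal residual variance is $O(\varepsilon)$. By compactness and (ii), every limit of first GPCs as $\varepsilon\to0$ has the point set of $\delta$. So, for small $\varepsilon$, every nearest point $[y]$ of $q$ on a first GPC has rank $m$.

A reflection fixes $p$, and hence $[-p]=[p]$. Thus $[-y]\neq[y]$ is a nearest point as well. $\square$

**Proof of Theorem 4.1(c) for axial $q=[p]$.** We first construct a geodesic with a tie of the form (4.2), and then a distribution whose first GPC it is.

*The geodesic.* Choose the pre-shape such that $Z=pp^T$ is diagonal with $Z_{11}=Z_{22}$. Put

$$A:=\alpha(e_1e_2^T-e_2e_1^T),\qquad \sigma:=\operatorname{diag}(1,-1,\dots,-1)\in SO(m).$$

Then $A\sigma=-\sigma A$, and both matrices commute with $Z$. For small $\alpha$, let $c=c(\alpha)$ be the solution near $1$ of $\operatorname{tr}(R^{-1}Z)=1$, where $R=c^2-A^2$. Define

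$$y_1:=R^{-1}(c-A\sigma)p,\qquad y_2:=R^{-1}(c-A\sigma)\sigma p .$$

Direct computation shows that $\|y_i\|=1$, that (4.2) holds with $u_1=p$ and $u_2=\sigma p$, and that

$$S=y_1y_2^T=R^{-2}Z(c^2+A^2)\sigma .$$

This matrix is symmetric and anticommutes with $A$. So $y_1,y_2$ span a horizontal great circle $\gamma_\alpha$. Moreover, $u_iy_i^T$ is symmetric and $u_i-cy_i$ is orthogonal to $y_1$ and $y_2$. Hence $(1,y_1)$ and $(\sigma,y_2)$ are critical points, with value $c$, of $(g,y)\mapsto\langle gp,y\rangle$ on $SO(m)\times\gamma_\alpha$.

For $\alpha=0$ they are the only maximizers, since $1$ and $\sigma$ are the only rotations of the form $\lambda+\mu\sigma$. They are non-degenerate, since $(g,y)\mapsto g^{-1}y$ is an immersion at both. By compactness and the implicit function theorem, they remain the only maximizers, and non-degenerate, for small $\alpha>0$. Fix such an $\alpha<c$, and let $\delta=\pi(\gamma_\alpha)$.

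The Gram matrix of $\lambda y_1+\mu y_2$ is

$$p^T(\lambda+\mu\sigma)\,H\,(\lambda+\mu\sigma)\,p,\qquad H:=R^{-2}(R-2cA\sigma).$$

The entries $H_{11}$, $H_{22}$ and $H_{12}$ are non-zero, and $p$ has rank $m$. So this matrix determines $(\lambda+\mu)^2$, $(\lambda-\mu)^2$ and $\lambda^2-\mu^2$. Thus $\gamma_\alpha$ is elliptic and $[y_1]\ne[y_2]$. In particular, $q$ is focal for $\delta$.

*The distribution.* Since $y_1$ has rank $m$, we can choose shapes $q_1,\dots,q_5$ of rank $m$ on $\delta$ with different Gram matrices, with $q_1$ and $q_2$ close together. Near these shapes $\Sigma_m^k$ is a Riemannian manifold.

Let $N_j$ be the normal space of $\delta$ at $q_j$. For small $\theta=(\theta_1,\theta_2)\in N_1\times N_2$, let $\delta_\theta$ be the generalized geodesic that extends the short geodesic from $\exp\theta_1$ to $\exp\theta_2$. This parametrizes all generalized geodesics with a lift near $\gamma_\alpha$.

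By (i), $d(q',\delta_\theta)^2$ is smooth in $(q',\theta)$ near each $(q_j,0)$. For $j=1,2$ and small $w\in N_j$,

$$d(q_j,\delta_\theta)^2=\|\theta_j\|^2+O(\|\theta\|^3),\qquad \partial_\theta\, d(\exp w,\delta_\theta)^2\big|_{\theta=0}=-2\langle w,\dot\theta_j\rangle .$$

Near $0$, the function $d(q,\delta_\theta)^2$ is the minimum of two smooth functions, one for each maximizer. They have the same value at $0$. By (4.2) they also have the same differential there, which we write as $2\langle w_1,\dot\theta_1\rangle+2\langle w_2,\dot\theta_2\rangle$ with $w_j\in N_j$.

Give weight $1$ to $\exp(\varepsilon w_1)$, $\exp(\varepsilon w_2)$, $q_3$, $q_4$ and $q_5$, give weight $\varepsilon$ to $q$, and normalize. Near $\theta=0$, the residual variance is the minimum of two smooth functions with equal values and vanishing differentials at $0$. On a fixed ball about $0$, their Hessians are positive definite for all small $\varepsilon$. So $\delta$ is the only minimizer in this ball.

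As in the flat case, every limit of first GPCs as $\varepsilon\to0$ has the point set of $\delta$. It is then tangent to $\delta$ at $q_1$, and equals $\delta$ up to parametrization. Hence, for small $\varepsilon$, all first GPCs lie in the ball, and $\delta$ is the only one. $\square$

## 5. Discussion

For a first GPC, the null set in the theorem of HHM can be chosen once and for all, before the distribution is known. For three-dimensional shapes it can be written down. We close with three limitations.

**Higher Order Components.** At a regular principal component mean, the candidates for a GPC of order at least three form a smooth family. Theorem 3.1 applies to it, but $E$ then depends on the components of lower order. For sample GPCs of order at least two, we have only shown that generically at most $2\dim Q-2$ scores are ambiguous.

**Even Dimensions.** For $\Sigma_m^k$ with even $m\ge4$, Corollary 3.4 holds, but we have not determined the smallest exceptional set. The proof of Theorem 4.1(b) uses $O(m)=\pm SO(m)$.

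**Uniqueness of the Fit.** Our results apply to every local fit. They do not assert that the first GPC itself is unique. For sample means, the corresponding question was settled for almost every sample by Arnaudon and Miclo (2014).

## Appendix A: Proofs for Section 3

Proposition 3.2 adapts the argument of Lytchak and Huckemann (2025): a distance function that is infinitely concave cannot carry mass at a minimum. Claim I below follows their Lemma 3.1. Claim II takes the place of the theorem of Générau (2020) that they use. Sard's theorem was applied to the foci of a fixed submanifold by Milnor (1969) and by HHM. Here, as in parametric transversality arguments, the parameter of the family becomes one of the variables.

We use the following form of Sard's theorem (Federer (1969, Theorem 3.4.3)). For a $C^l$ map on an open subset of $\mathbb R^j$, and an integer $0\le\nu<j$, the image of the set where the rank is at most $\nu$ has zero Hausdorff measure in dimension $\nu+(j-\nu)/l$. For a smooth map, this image therefore has Hausdorff dimension at most $\nu$. The latter is trivially true for $\nu\ge j$.

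**Lemma A.1.** *Let $\Lambda$ and $Y$ be manifolds with $\dim\Lambda\le D$, and let $h$ be smooth on an open subset of $M\times\Lambda\times Y$. Consider the set of $(x_1,\dots,x_l)\in M^l$ for which there are $\lambda\in\Lambda$ and $y_1,\dots,y_l\in Y$ such that*

$$h=0,\qquad\partial_yh=0,\qquad\partial_xh\ne0\tag{A.1}$$

*at each $(x_i,\lambda,y_i)$. This set has Hausdorff dimension at most $l(n-1)+D$.*

**Proof.** The first and third conditions, imposed for all $i$, define a submanifold of $M^l\times\Lambda\times Y^l$. Where the second also holds, its tangent vectors satisfy $\partial_xh\,\dot x_i=-\partial_\lambda h\,\dot\lambda$ for every $i$. So $\dot\lambda$ determines each $\dot x_i$ modulo a hyperplane. The projection to $M^l$ thus has rank at most $l(n-1)+D$ at these points, and Sard's theorem applies. $\square$

**Proof of Proposition 3.2.** If the component of $\theta$ in $\Theta$ is a point, there is nothing to prove. Otherwise, let $\theta_s$ be one of the finitely many coordinate lines through $\theta_0=\theta$ in a chart. Put $r(x):=d([x],K_\theta)$ and

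$$\Delta_s(x):=\frac{f(x,\theta_s)+f(x,\theta_{-s})-2f(x,\theta_0)}{s^2},\qquad s>0 .$$

Both functions are $G$-invariant and Borel. Claims II and III together yield the proposition.

*Claim I: There is a constant $\kappa$ such that, almost surely and for all small $s$, $f(X,\theta_{\pm s})\le r(X)^2+\kappa(1+r(X))$ and $\Delta_s(X)\le\kappa(1+r(X))$.*

Let $T_0$ be as in the definition of bounded scores. For $a\in G\times T_0$ and small $|s|$, the points $y_s=\Psi(\theta_s,a)$ lie in a compact set. Choose $\eta>0$ such that the injectivity radius exceeds $3\eta$ on this set. Then restrict $s$ so that $d(y_s,y_0)\le\eta/2$ for all these $a$.

Almost surely, $a\in G\times T_0$ can be chosen with $d(x,y_0)=r:=r(x)$, where $[x]=X$. If $r\le\eta$, let $\varphi(s):=d(x,y_s)^2$. If $r>\eta$, take $z$ at distance $\eta$ from $y_0$ on a minimizing geodesic to $x$, and let

$$\varphi(s):=\big(r-\eta+d(z,y_s)\big)^2 .$$

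In both cases $\varphi$ is smooth, $\varphi(s)\ge f(x,\theta_s)$ and $\varphi(0)=r^2$. By compactness, $|\varphi'|$ and $|\varphi''|$ are bounded by a constant multiple of $1+r$, uniformly in $x$ and $a$. The claim follows.

*Claim II: If (a) or (b) fails at $x$, then $\Delta_s(x)\to-\infty$ as $s\downarrow0$, for one of the coordinate lines.*

If (a) fails, there are a coordinate line and two minimizing segments at which $\partial_s\rho$ takes values $\beta_1<\beta_2$. Apply (2.1) to the first segment at $\theta_s$ and to the second at $\theta_{-s}$. This gives $\Delta_s(x)\le(\beta_1-\beta_2)/s+O(1)$.

If (b) fails, there are a coordinate line, a minimizing segment $b$ and a null vector $\xi$ with $\beta:=\partial_s\partial_b\rho\,\xi\neq0$. In a chart about $b$, and for any real $\tau$, the function $s\mapsto\rho(x,\theta_s,b+s\tau\xi)$ majorizes $f(x,\theta_s)$, with equality at $s=0$. Its second derivative there is $\partial_s^2\rho+2\tau\beta$. This bounds $\limsup_{s\downarrow 0}\Delta_s(x)$ from above, and $\tau$ is arbitrary.

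*Claim III: For each coordinate line, the event $\Delta_{1/j}(X)\to-\infty$ as $j\to\infty$ has probability zero.*

By Claim I, $F(\theta_{\pm s})$ is finite for small $s$. Local minimality then gives $\mathbb E\,\Delta_s(X)\ge0$. So, for large $j$, the non-negative variables $\kappa(1+r(X))-\Delta_{1/j}(X)$ have expectation at most $\kappa(1+\mathbb E\,r(X))<\infty$. By Fatou's lemma, their lower limit is almost surely finite. $\square$

**Proof of Theorems 3.1 and 3.3.** Let $Y$ be the disjoint union of $\mathcal B\times\mathcal B$ and the tangent bundle $T\mathcal B$. On the open subset of $M\times\Theta\times Y$ determined by $U$, define the smooth function

$$h(x,\theta,y):=\begin{cases}\rho(x,\theta,b_1)-\rho(x,\theta,b_2),& y=(b_1,b_2)\in\mathcal B\times\mathcal B,\\[2pt] \partial_b\rho(x,\theta,b)\,\xi,& y=(b,\xi)\in T\mathcal B.\end{cases}$$

Call $y$ a *witness* for $(x,\theta)$ in either of two cases:

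1. $y$ is a pair of minimizing segments with different midpoints;
2. $y=(b,\xi)$, where $b$ is a minimizing segment and $\xi$ is a null vector of the Hessian with $\dot z\ne0$.

Thus $[x]\in\mathcal C_\theta$ if and only if $(x,\theta)$ has a witness. Put

$$E:=\big\{[x]:\ \partial_\theta h(x,\theta,y)=0\text{ for some }\theta\in\Theta\text{ and some witness }y\text{ for }(x,\theta)\big\}.\tag{A.2}$$

These conditions are invariant under the simultaneous action of $G$ on $x$ and on the segments. So they do not depend on the representative of $[x]$.

As $f$ is upper semicontinuous, the condition $\rho\le f$ defines a closed subset of $U$. Hence $E$ and $\mathcal C_\theta$ are continuous images of finite unions of locally closed subsets of manifolds. They are therefore $\sigma$-compact, and so Borel.

*Claim IV: Every witness satisfies (A.1).* In the first case, both segments have $\rho=f$ and $\partial_b\rho=0$. By (2.2),

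$$\partial_xh=-4(\log_xz_1-\log_xz_2)\ne0 .$$

In the second case, $\partial_b\rho=0$ gives $h=0$ and $\partial_\xi h=0$, and we have $\partial_bh=\partial_b^2\rho\,\xi=0$. By (2.2),

$$\partial_xh=-4\,(\mathrm d\log_x)_z\,\dot z\neq0 ,$$

because $\log_x$ is a local diffeomorphism at the midpoint.

*Claim V: The set $E$ is thin.* Apply Lemma A.1 with $l=1$, with $\Lambda$ a point, and with $\Theta\times Y$ in place of $Y$. By Claim IV and (A.2), the preimage of $E$ has Hausdorff dimension at most $n-1$.

Now let $\theta$ be a local fit to $X$. By Proposition 3.2, almost surely $\partial_\theta h=0$ at every witness for $(x,\theta)$ with $[x]=X$. So $X\in\mathcal C_\theta$ implies $X\in E$, almost surely. This proves Theorem 3.1.

Finally, apply Lemma A.1 with $\Lambda=\Theta$ and $l=D+1$. By Claim IV, the $l$-tuples in $M^l$ that lie over a common cut set have Hausdorff dimension at most $l(n-1)+D=ln-1$. Taking the product with $M^{N-l}$, and the union over the finitely many choices of $l$ indices, proves Theorem 3.3. $\square$
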